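\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{A Note on the Worst-Case Rank in Symmetric Toeplitz Matrix Completion
for Most Patterns of Diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest rank that can be forced on a real symmetric Toeplitz matrix of order $n$ by prescribing its entries on a given set of $m$ diagonals. This rank lies between $m$ and $2m$, and the first $m$ diagonals can force $2m-2$. We prove that most sets of diagonals are at the lower end. For $m/n$ bounded away from one, the worst-case rank, averaged over all sets of $m$ diagonals, is $m+O(\sqrt m\log^7m)$. For fixed $m$ and large $n$, it is exactly $m$ for almost all sets. We also give an explicit bound for sets that miss a residue class modulo a prime. The prescribed entries are arbitrary real numbers throughout, and they may be chosen after the diagonals.
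\end{abstract}

\section{Introduction}

Fitting a short sum of exponentials to finitely many samples is a problem that goes back to Prony. In matrix language it asks for a Hankel or Toeplitz matrix of low rank with some prescribed entries, and in this form it appears in spectral estimation and system identification. Much is known about recovery from random samples when the data come from a matrix of small rank, see for example \cite{Tang}. Less is known about the rank that is needed when nothing is assumed about the data.

For $x=(x_0,\dots,x_{n-1})^T\in\R^n$, let $T(x)=(x_{|j-k|})$ be the associated symmetric Toeplitz matrix, and let $r(T(x))$ be its rank. Given a \emph{pattern} $\Omega\subset\{0,\dots,n-1\}$ of $m$ diagonals and data $d\in\R^\Omega$, the completion problem is
\begin{equation}\label{model}
\begin{array}{rl}
\min & r(T(x))\\
\mathrm{s.t.} & x_k=d_k,\quad k\in\Omega .
\end{array}
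\end{equation}
Yan, Guo and Xu \cite{YGX} used the trigonometric moment problem to show that the optimal value is at most $2m$, even for $m$ arbitrary independent linear constraints. The same bound was later obtained for nonsymmetric Toeplitz matrices \cite{YXL}. The experiments with random constraints reported in \cite{YGX} point to $m$ as a lower bound. Both numbers depend only on how many constraints there are. This leads to the question of the present note: \emph{on how many patterns can the data really force a rank near $2m$?}

The position of the diagonals is known to matter. For $\Omega=\{1,\dots,m\}$, the Carath\'eodory--Pisarenko decomposition \cite{Pis} always gives a completion of rank at most $m$, whereas $\{0,\dots,m-1\}$ can force $2m-2$. Minimal rank Toeplitz completions of banded patterns were studied by Woerdeman \cite{Woe}, and Carath\'eodory numbers of moment sequences with gaps by di Dio and Kummer \cite{DK}. Outside such special cases, the general tool is the inequality of Blekherman and Teitler \cite{BT}, by which a maximum rank is at most twice a generic rank. Bernstein, Blekherman and Sinn \cite{BBS} adapted it to unstructured matrix completion and showed that the factor two can be attained. For problem (\ref{model}) this inequality gives nothing better than $2m$. We know of no earlier result that lowers the factor two for most patterns.

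We show that for most patterns the factor can be removed. Let $R(\Omega)$ be the largest optimal value of (\ref{model}) over all data. Our main result, Theorem~\ref{thm-random}, states that the average of $R(\Omega)$ over all patterns of size $m$ is
$$m+O(\sqrt m\log^7m),$$
provided that $m/n$ stays away from one. The bound does not grow with $n$, and its leading term is optimal. Theorem~\ref{thm-prime} gives a bound of the same kind for explicit patterns such as the squares. Theorem~\ref{thm-exact} removes the error term when $n$ is very large compared with $m$.

The proof has three steps. First, we reduce the problem for all data to finding one nondegenerate solution for zero data. Then, we show that if the pattern misses a residue class, about $2b$ of its diagonals can be discarded at a cost of $2b+2$ in rank, where $b$ is the number of remaining classes. Finally, we apply this reduction with decreasing powers of two as moduli. Random fluctuations make some classes run out early, and these provide the missing classes for the next modulus.

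Section 2 contains the definitions, the lower bounds and some standard tools. The upper bounds are proved in Section 3, and Section 4 lists what remains open.

\section{Preliminaries}

This section fixes the notation, records the lower bounds against which our results should be measured, and introduces the quantity that we will estimate.

\medskip\noindent\textbf{Notation.} The restriction of $x\in\R^n$ to a pattern $\Omega$ is $x|_\Omega$, and $e_k$ is the $k$th coordinate vector of $\R^\Omega$. We put $\pm\Omega=\Omega\cup(-\Omega)$ and $t_+=\max\{t,0\}$. The imaginary unit is $\ii$, and logarithms are natural. We often use the following fact. If $x$ is the restriction of an even sequence $k\mapsto\sum_{j=1}^s c_jz_j^k$ on $\mathbb Z$, with $z_j\ne0$, then $r(T(x))\le s$, since each matrix $(z_j^{k-l})_{k,l}$ has rank one.

\begin{mydef}
The \emph{worst-case rank} of a pattern $\Omega$ is
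$$R(\Omega)=\max_{d\in\R^\Omega}\ \min\{r(T(x)): x\in\R^n,\ x|_\Omega=d\}.$$
\end{mydef}

Data can be extended arbitrarily to a larger pattern, so $R(\Omega)\le R(\Omega')$ when $\Omega\subset\Omega'$. The next lemma is elementary.

\begin{lem}\label{lem-lower}
Every pattern satisfies $R(\Omega)\ge|\Omega|$. If $\Omega=\{0,h,\dots,(m-1)h\}$ with $m\ge2$ and $n>(2m-3)h$, then $R(\Omega)\ge2m-2$.
\end{lem}

\begin{proof}
Let $s<|\Omega|$. If $x_k$ is the last nonzero entry of $x\in\mathbb C^n$, the upper right corner of $T(x)$ of order $n-k$ is triangular and nonsingular. Hence the algebraic cone $\{x\in\mathbb C^n:r(T(x))\le s\}$ meets the subspace $x_{n-s}=\dots=x_{n-1}=0$ only at the origin, and so has dimension at most $s$. Its projection to $\mathbb C^\Omega$ lies in a hypersurface and cannot contain $\R^\Omega$.

For the second claim take $d=e_{(m-1)h}$. In any completion, the principal submatrix with indices $0,h,\dots,(2m-3)h$ has the form
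$\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$,
where $U$ is triangular of order $m-1$ with unit diagonal.
\end{proof}

\begin{mydef}
A \emph{regular zero} of a smooth map is a zero at which the derivative is surjective. A \emph{family of rank $s$} is a smooth map $f$ from an open subset of a Euclidean space to $\R^n$ such that $r(T(f(p)))\le s$ for all $p$. We denote by $\rho(\Omega)$ the least $s$ for which there is a family $f$ of rank $s$ such that $p\mapsto f(p)|_\Omega$ has a regular zero. In particular, $\rho(\emptyset)=0$.
\end{mydef}

The image of a map with a regular zero contains a neighbourhood of the origin, and multiplication by a nonzero scalar preserves rank. Therefore
\begin{equation}\label{Rrho}
R(\Omega)\le\rho(\Omega).
\end{equation}
This scaling argument is the one used in \cite{BT}. The advantage of $\rho$ over $R$ is that regular zeros survive perturbation, as the following standard lemma says.

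\begin{lem}\label{lem-stable}
Let $p_0$ be a regular zero of $F$, and let $F_\nu\to F$ in $C^1$ on a neighbourhood of $p_0$. Then $F_\nu$ has a regular zero for all large $\nu$.
\end{lem}

\begin{proof}
Restrict the maps to an affine subspace through $p_0$ on which the derivative $A=DF(p_0)$ is invertible. For large $\nu$, the map $p\mapsto p-A^{-1}F_\nu(p)$ is a contraction of a small closed ball about $p_0$, and $DF_\nu$ is invertible on that ball.
\end{proof}

We need two more known results. The first is Chernoff's bound: a binomial random variable $N$ satisfies
\begin{equation}\label{chernoff}
\Pr(N\le\E N-t)\le\exp\big(-t^2/(2\E N)\big),\qquad t\ge0 .
\end{equation}
The second is Rado's theorem \cite{Rado}: if $\mathcal A_1,\dots,\mathcal A_m$ are subsets of $\R^m$, and for each $t$ any $t$ of them together span a space of dimension at least $t$, then one can choose one vector from each set so as to obtain a basis.

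\section{Upper Bounds for the Worst-Case Rank in the Symmetric Toeplitz Matrix Completion Problem}

We estimate $\rho(\Omega)$ by discarding diagonals until none is left. The first lemma tells us when a set of diagonals can be discarded.

\begin{lem}\label{lem-discard}
Let $S\subset\Omega$. For each $z>1$, let $g_z$ be a family of rank $s$ defined near $0$, with $g_z(0)|_\Omega=0$. Suppose that for each $k\in S$ there are directions $v_{k,z}$ such that
$$w_{k,z}:=\big(Dg_z(0)v_{k,z}\big)|_\Omega\longrightarrow e_k\qquad(z\to\infty).$$
Then $\rho(\Omega)\le s+\rho(\Omega\setminus S)$.
\end{lem}

\begin{proof}
Take a family $f$ of rank $\rho(\Omega\setminus S)$ such that $f|_{\Omega\setminus S}$ has a regular zero $p_0$. The map
$$(p,u)\mapsto f(p)|_\Omega+\sum_{k\in S}u_ke_k$$
has a regular zero at $(p_0,-f(p_0)|_S)$. By Lemma~\ref{lem-stable}, we can fix a large $z$ for which
$$F(p,u)=f(p)|_\Omega+\sum_{k\in S}u_kw_{k,z}$$
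has a regular zero. Now consider
$$f_\lambda(p,u)=f(p)+\lambda\, g_z\Big(\lambda^{-1}\sum_{k\in S}u_kv_{k,z}\Big),$$
which is a family of rank $s+\rho(\Omega\setminus S)$. Since $g_z(0)|_\Omega=0$, the maps $f_\lambda|_\Omega$ converge to $F$ locally in $C^1$ as $\lambda\to\infty$. A second application of Lemma~\ref{lem-stable} finishes the proof.
\end{proof}

We apply this to sums of exponentials whose nodes move to infinity. Degenerating a tangent space to a coordinate subspace is a familiar way to compute dimensions of secant varieties \cite{Dra}. Here the tangent space has to be taken at a sequence that vanishes on $\Omega$, and a missing residue class supplies such a sequence.

\begin{lem}\label{lem-moves}
We have $\rho(\Omega)\le s+\rho(\Omega_1)$ whenever $\Omega_1$ is obtained from $\Omega$ by one of the following moves, of cost $s$.
\begin{enumerate}
\item[(A)] Delete the largest element of $\Omega$. The cost is $2$.
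\item[(B)] Choose a modulus $q$ and a set $G$ of $b$ residues, $1\le b\le q-1$, that contains the residues of all elements of $\pm\Omega$. It is required that $b=q-1$ or that $q$ be prime. From each residue class of $\pm\Omega$ delete the two largest and the two smallest elements, or all elements if there are fewer than four. What remains is $\pm\Omega_1$. The cost is $2(b+1)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (A), apply Lemma~\ref{lem-discard} to $g_z(u)_k=u(z^k+z^{-k})$.

For (B), regard $G$ as a subset of $\{0,\dots,q-1\}$, put $\omega=e^{2\pi\ii/q}$ and $t_h=(2h-b)\pi/q$, and expand
$$P(k)=\prod_{a\in G}\sin\frac{\pi(k-a)}q=\sum_{h=0}^bc_he^{\ii t_hk}.$$
Here $c_{b-h}=\overline{c_h}$, and up to a common nonzero factor the $c_h$ are the coefficients of the polynomial $\prod_{a\in G}(w-\omega^a)$.

First, we check that no $c_h$ is zero. If $b=q-1$, the polynomial is $(w^q-1)/(w-\omega^{a_0})$ for the missing residue $a_0$, and all its coefficients have modulus one. Let $q$ be prime. Up to sign, the $h$th coefficient is a sum of $\binom bh$ powers of $\omega$. If it vanished, the minimal polynomial $1+w+\dots+w^{q-1}$ of $\omega$ would divide an integer polynomial whose value at $1$ is $\binom bh$. Then $q$ would divide $\binom bh$, which is impossible for $b<q$.

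Next, we define the families. Let $\mathcal E$ be the real vector space of the functions $A(k)=\sum_hA_he^{\ii t_hk}$ with $A_{b-h}=\overline{A_h}$. For $A,B\in\mathcal E$ set
$$y(k)=z^k\sum_{h=0}^b(c_h+A_h)\,e^{(\ii t_h+B_h/c_h)k},\qquad g_z(A,B)_k=y(k)+y(-k).$$
The terms with indices $h$ and $b-h$ are conjugate, so $y$ is real, and $g_z$ is a family of rank $2(b+1)$. At $A=B=0$ we have $y(k)=z^kP(k)$, which vanishes on $\pm\Omega$. The derivative of $y$ at this point in the direction $(A,B)$ is
\begin{equation}\label{tangent}
z^k\big(A(k)+kB(k)\big).
\end{equation}

Finally, fix a residue $a$ that occurs in $\pm\Omega$. Let $P_a\in\mathcal E$ be obtained from $P$ by changing the sine to a cosine in the factor belonging to $a$. It is nonzero on the class $a$ and zero on the other classes in $G$. Let $k_1>k_2$ be the two largest elements of $\pm\Omega$ in the class $a$, omitting $k_2$ if there is only one. The functions
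$$z^{k-k_1}P_a(k)\qquad\text{and}\qquad z^{k-k_2}(k-k_1)P_a(k)$$
have the form (\ref{tangent}). As $z\to\infty$, they converge on $\pm\Omega$ to nonzero multiples of the indicator functions of $k_1$ and $k_2$. The corresponding derivatives of $g_z|_\Omega$ thus converge to nonzero multiples of $e_{|k_1|}$ and $e_{|k_2|}$. Lemma~\ref{lem-discard} applies to the set $S$ of all these $|k_1|$ and $|k_2|$. The negatives of the two largest elements of the class $a$ are the two smallest elements of the class $-a$, so $\pm S$ is the set deleted in (B).
\end{proof}

Move (A) alone gives $R(\Omega)\le2|\Omega|$, which is the bound of \cite{YGX} for problem (\ref{model}). Move (B) is almost twice as efficient when many classes are occupied.

\begin{thm}\label{thm-prime}
Let $|\Omega|=m$, and suppose that $\pm\Omega$ misses a residue class modulo a prime $q$. If each residue class contains at most $N$ elements of $\pm\Omega$, then
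$$R(\Omega)\le m+\frac{3q+N}2 .$$
\end{thm}

\begin{proof}
Repeat move (B), each time taking for $G$ the residues that are still occupied. A class with $N_a$ elements takes part in $\lceil N_a/4\rceil$ moves, and there are at most $\lceil N/4\rceil$ moves. By (\ref{Rrho}),
$$R(\Omega)\le2\sum_a\Big\lceil\frac{N_a}4\Big\rceil+2\Big\lceil\frac N4\Big\rceil
\le\frac{2m+3(q-1)}2+\frac{N+3}2 .$$
This is the stated bound.
\end{proof}

For example, let $\Omega=\{0,1,4,\dots,(m-1)^2\}$, and take a prime $q\equiv1\pmod4$ of order $\sqrt m$. Then $\pm\Omega$ misses the quadratic nonresidues and $N\le4\lceil m/q\rceil$, so $R(\Omega)=m+O(\sqrt m)$. Lemma~\ref{lem-lower} with $h=q$ shows that the coefficient of $N$ in Theorem~\ref{thm-prime} cannot be reduced.

\medskip
A random pattern usually meets every residue class modulo a number of order $\sqrt m$, so the missing classes have to be produced by earlier moves. We now set up a schedule that does this. Fix $\eta\in(0,1)$ and let $m\le(1-\eta)n$. Until the end of the proof of Theorem~\ref{thm-random}, implied constants depend only on $\eta$, and $m$ is large in terms of $\eta$. Put
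$$M=m+\sqrt m\log m,\qquad L=\log M,\qquad \delta=M/n\le1-\eta/2 .$$
Let $\Omega'$ contain each of $0,\dots,n-1$ independently with probability $\delta$, and let $X=\pm\Omega'$.

Choose $j_0$ and $J$ with $L^4\le2^{j_0}<2L^4$ and $M\le2^J<2M$. For $j_0\le j\le J$, a \emph{class of level $j$} is the intersection $C$ of $\{-n+1,\dots,n-1\}$ with a residue class modulo $2^j$. We write
$$N(C)=|X\cap C|,\qquad \mu_j=2M/2^j>1,\qquad \theta_j=L\,2^{-j/2}\le1/L .$$
Then $\E N(C)=\delta|C|$ differs from $\mu_j$ by at most one. A class is \emph{ordinary} if its residue is neither $0$ nor $2^{j-1}$. The points of an ordinary class belong to $X$ independently, and all its subclasses are ordinary.

We define integers $\ell_j$ and random variables $Y(C),Z(C)$ by descending induction on $j$. At level $J$ let $Y(C)=N(C)$. At a level $j<J$ let
$$Y(C)=Z(C')+Z(C''),$$
where $C'$ and $C''$ are the two classes of level $j+1$ in $C$. Let $\ell_j\ge0$ be the least integer such that
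\begin{equation}\label{schedule}
\Pr\big(Y(C)\le4\ell_j\big)\ge\theta_j\quad\text{for all ordinary $C$ of level $j$},
\end{equation}
and put $Z(C)=(Y(C)-4\ell_j)_+$ for every class of level $j$. The level is \emph{active} if $\ell_j\ge1$. Level $J$ is not active, because $\mu_J\le2$ and so $\Pr(N(C)=0)$ is bounded below by a positive constant.

The schedule is to make $\ell_j$ moves (B) with $q=2^j$ and $b=q-1$, for $j=J-1,\dots,j_0$ in turn. As long as these moves are allowed, $Y(C)$ and $Z(C)$ count the points left in $C$ before and after the moves of its level. Condition (\ref{schedule}) makes sure that some classes are emptied. The next lemma shows that not many are.

\begin{lem}\label{lem-empty}
If $C$ is an ordinary class of an active level $j$, then
$$\Pr(Z(C)=0)=O(L^4\theta_j)\qquad\text{and}\qquad\Pr(Z(C)=0)\le\theta_j^{2/3}.$$
\end{lem}

\begin{proof}
We use descending induction on $j$. Only the second inequality is used as an induction hypothesis, so the implied constants do not accumulate. Write $Y=Y(C)$.

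First, we show that
\begin{equation}\label{before}
\Pr(Y\le4\ell_j-4)=O(\theta_j).
\end{equation}
By the minimality of $\ell_j$, some ordinary class $C^*$ of level $j$ has $\Pr(Y(C^*)\le4\ell_j-4)<\theta_j$. The variable $Y(C)$ is a nondecreasing function of $X\cap C$, and its law depends only on $j$ and $|C|$. This gives (\ref{before}) if $|C|\ge|C^*|$. Otherwise $|C|=|C^*|-1$, and $Y(C)$ has the law of $Y(C^*)$ conditioned on the last point of $C^*$ not being in $X$. That event has probability $1-\delta\ge\eta/2$, and (\ref{before}) follows again.

Then, we compare consecutive values of $Y$. Call a point of $X\cap C$ \emph{pivotal} if its removal lowers $Y$ by one, and let $V$ be the number of pivotal points. Removing a point multiplies the probability of a configuration by $(1-\delta)/\delta$. Counting pairs of a configuration and a pivotal point, we obtain for $y\ge1$
\begin{equation}\label{switch}
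\E\big[V\,\mathbf 1_{Y=y}\big]\le\frac{\delta|C|}{1-\delta}\Pr(Y=y-1)=O(\mu_j)\Pr(Y=y-1).
\end{equation}
Call a point of $X\cap C$ \emph{blocked} if it lies in a class $D$ of an active level greater than $j$ with $Z(D)=0$. By the recursion for $Y$ and $Z$, a point that is not blocked is pivotal. If $Y\ge1$, we find such a point by passing repeatedly to a subclass with $Z>0$. Hence $V\ge1$ when $Y\ge1$.

Suppose that $\mu_j\le100L$. Then (\ref{switch}) gives $\Pr(Y=y)=O(L)\Pr(Y=y-1)$. Starting from (\ref{before}) and using this four times, we get
$$\Pr(Z(C)=0)=\Pr(Y\le4\ell_j)=O(L^4\theta_j).$$
In this case $\theta_j\le M^{-1/3}$, so the second inequality holds as well.

Suppose now that $\mu_j>100L$, and let $C'$ be one of the two classes of level $j+1$ in $C$. By (\ref{chernoff}),
$$\Pr\big(N(C')\le\mu_j/4\big)\le e^{-\mu_j/20}\le\theta_j .$$
Let $k\in D\subset C'$, where $D$ has active level $i>j$. Since $Z(D)$ is nondecreasing in $X\cap D$, the induction hypothesis gives
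$$\Pr\big(k\in X,\ Z(D)=0\big)\le\delta\Pr(Z(D)=0)\le\delta\theta_i^{2/3}.$$
Summing over $k$ and $i$, the expected number of blocked points in $C'$ is $O(\mu_j\theta_j^{2/3})$. By Markov's inequality, $C'$ therefore contains at least $\mu_j/8$ unblocked points of $X$, except with probability $O(\theta_j^{2/3})$. This event depends only on $X\cap C'$. The same holds independently for the other subclass $C''$, so
$$\Pr(V<\mu_j/8)=O(\theta_j^{4/3})\le\theta_j .$$
Now (\ref{switch}) gives $\Pr(Y=y)\le\theta_j+O(1)\Pr(Y=y-1)$. Together with (\ref{before}), this yields $\Pr(Y\le4\ell_j)=O(\theta_j)$, which implies both inequalities because $\theta_j\le1/L$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm-random}
For every $\eta\in(0,1)$ there is a constant $c_\eta$ with the following property. If $2\le m\le(1-\eta)n$ and $\Omega$ is a uniformly random subset of $\{0,\dots,n-1\}$ of size $m$, then
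$$m\le\E R(\Omega)\le m+c_\eta\sqrt m\log^7m .$$
Moreover, $R(\Omega)/m\to1$ in probability as $m\to\infty$, uniformly over all $n\ge m$.
\end{thm}

\begin{proof}
Since $m\le R(\Omega)\le2m$, we may assume that $m$ is large. We first run the schedule on $\Omega'$.

\emph{Step 1: the moves are allowed.} Let $j<J$. By (\ref{schedule}) and the independence of its two subclasses, an ordinary class of level $j$ has $Y(C)=0$ with probability at least $\theta_{j+1}^2=L^22^{-j-1}$. These events are independent for the residues $1,\dots,2^{j-1}-1$, so the probability that none occurs is at most $e^{-L^2/8}$. An empty class stays empty, and hence allows all the moves of its level. Thus the whole schedule can be carried out, except with probability $O(Le^{-L^2/8})$.

\emph{Step 2: the cost.} Put
$$\gamma_j=4\sum_{i\ge j}2^{i-j}\ell_i,\qquad
U_j=\sum_{i\ge j}\ \sum_{C\text{ of level }i}\big(4\ell_i-Y(C)\big)_+ .$$
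Here $\gamma_j$ is the number of points that the moves of levels at least $j$ are able to delete from a class of level $j$, and $U_j$ is the total unused capacity. Induction on the level gives
\begin{equation}\label{oneclass}
Z(C)\ge Y(C)-4\ell_j\ge N(C)-\gamma_j
\end{equation}
for every class $C$ of level $j$, and
\begin{equation}\label{balance}
\sum_{C\text{ of level }j}Z(C)=|X|-2^j\gamma_j+U_j .
\end{equation}
Let $\Gamma=2^{j_0}\gamma_{j_0}$ and $U=U_{j_0}$. The scheduled moves cost $\sum_j2^{j+1}\ell_j=\Gamma/2$. They leave a symmetric set of $|X|-\Gamma+U$ points, which moves (A) delete at a cost of at most $|X|-\Gamma+U+1$. Whenever the schedule can be carried out, we thus have
\begin{equation}\label{cost}
R(\Omega')\le K:=|X|-\Gamma/2+U+1 .
\end{equation}
By (\ref{balance}), the variable $K$ is nonnegative in all cases. It remains to bound $U$ from above and $\Gamma$ from below. For both we use the consequence of (\ref{chernoff}) that an ordinary class of level $j$ satisfies
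\begin{equation}\label{tail}
\Pr\big(N(C)\le\mu_j-5\sqrt{\mu_jL}\big)\le M^{-4}.
\end{equation}

\emph{Step 3: the unused capacity.} Let $u=\E U$. The left side of (\ref{balance}) is nonnegative, $U_j\le U$ and $\E|X|\le2M$. Hence $\gamma_j\le\mu_j+2^{-j}u$, and by (\ref{oneclass})
$$\big(4\ell_j-Y(C)\big)_+\le\Big(2^{-j}u+\big(\mu_j-N(C)\big)_+\Big)\mathbf 1_{Z(C)=0}.$$
Only active levels contribute to $u$. By Lemma~\ref{lem-empty} and (\ref{tail}), the ordinary classes of such a level contribute at most
$$\theta_j^{2/3}u+O\big(2^jL^4\theta_j\sqrt{\mu_jL}\big)+2^j\mu_jM^{-4}
=\theta_j^{2/3}u+O\big(L^{11/2}\sqrt M\big).$$
For the two other classes, $N(C)$ has variance $O(\mu_j)$, so they contribute at most $2^{1-j}u+O(\sqrt{\mu_j})$. There are $O(L)$ levels, and
$$\sum_{j\ge j_0}\big(\theta_j^{2/3}+2^{1-j}\big)=O(L^{-2/3})\le\frac12 .$$
It follows that $u\le u/2+O(L^{13/2}\sqrt M)$, that is, $u=O(L^{13/2}\sqrt M)$.

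\emph{Step 4: the total capacity.} Let $C$ be ordinary of level $j_0$. By (\ref{oneclass}) and (\ref{schedule}),
$$\Pr\big(N(C)\le\gamma_{j_0}\big)\ge\Pr(Z(C)=0)\ge\theta_{j_0}>M^{-4}.$$
Comparing with (\ref{tail}), we get $\gamma_{j_0}\ge\mu_{j_0}-5\sqrt{\mu_{j_0}L}$, and so $\Gamma\ge2M-O(L^{5/2}\sqrt M)$. With Step 3 this gives
$$\E K\le M+O(L^{13/2}\sqrt M)=m+O(\sqrt m\log^7m).$$

\emph{Step 5: patterns of size $m$.} If $|\Omega'|\ge m$, let $\Omega$ be a uniformly random subset of $\Omega'$ of size $m$. Otherwise choose $\Omega$ uniformly among all patterns of size $m$. By symmetry, $\Omega$ has the distribution in the theorem. By (\ref{chernoff}) and Step 1, the probability that $|\Omega'|<m$ or that the schedule fails is $O(1/m)$. In that case we use $R(\Omega)\le2m$, and in all other cases $R(\Omega)\le R(\Omega')\le K$. Hence $\E R(\Omega)\le\E K+O(1)$, which proves the upper bound.

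For the last assertion, fix $\eta$. If $m\le(1-\eta)n$, apply Markov's inequality to $R(\Omega)-m\ge0$. If $m>(1-\eta)n$, then $R(\Omega)\le n<m/(1-\eta)$. Since $\eta$ is arbitrary, the assertion follows.
\end{proof}

For very sparse patterns, a different argument shows that the lower bound of Lemma~\ref{lem-lower} is attained.

\begin{thm}\label{thm-exact}
For every $m\ge1$ and $\varepsilon>0$ there is an $H$ with the following property. Let $\Omega=\{k_1<\dots<k_m\}$ satisfy $k_1\ge\varepsilon k_m$, and suppose that $\sum_la_lk_l\ne0$ for all nonzero $a\in\mathbb Z^m$ with $\max_l|a_l|\le H$. Then $R(\Omega)=m$. In particular, for fixed $m$, the proportion of patterns of size $m$ with $R(\Omega)=m$ tends to one as $n\to\infty$.
\end{thm}

\begin{proof}
The case $m=1$ is settled by a constant sequence. Let $s=\lfloor m/2\rfloor\ge1$. We show that all data are matched by a sequence
\begin{equation}\label{cosine}
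x_k=\alpha_0+\sum_{j=1}^s\alpha_j\cos(kt_j),
\end{equation}
where the term $\alpha_0$ is present only for odd $m$. Such a sequence has $r(T(x))\le m$. It suffices to treat unit vectors $d\in\R^m$, and for odd $m$ we may also assume $\sum_ld_l=0$.

If no $H$ works, there are counterexamples $(\Omega^H,d^H)$ with $H\to\infty$. Along a subsequence, $d^H\to d$ and $k_l/k_m\to u_l\ge\varepsilon$. Consider the maps
$$F_l(\alpha,\tau)=\alpha_0+\sum_{j=1}^s\alpha_j\cos(\phi_{lj}+u_l\tau_j),\qquad l=1,\dots,m,$$
of $m$ variables, and the point $p_0$ given by $\alpha_0=1$, $\alpha_1=\dots=\alpha_s=3$ and $\tau=0$.

First, we choose the phases $\phi_{lj}$ so that $p_0$ is a regular zero of $F-d$. Let $\mathcal A_l$ be the set of the gradients
$$\nabla F_l(p_0)=(1,\ \cos\phi_{l1},\dots,\cos\phi_{ls},\ -3u_l\sin\phi_{l1},\dots,-3u_l\sin\phi_{ls})$$
over all phases with $F_l(p_0)=d_l$, the first entry being absent for even $m$. This condition confines the vector of cosines to an affine hyperplane, which meets $(-1,1)^s$ because $|d_l|\le1$. Changing the sign of one phase shows that the span of $\mathcal A_l$ contains the last $s$ coordinate vectors. For even $m$, the span is therefore $\R^m$ if $d_l\ne0$, and a hyperplane if $d_l=0$. For odd $m$, it is the hyperplane orthogonal to $(1-d_l,3,\dots,3,0,\dots,0)$, and the $d_l$ are not all equal. In both cases each $\mathcal A_l$ spans at least $m-1$ dimensions, and together they span $\R^m$. Rado's theorem gives the required phases.

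Then, we realize these phases. The image of the uniform measure on $[0,2\pi]$ under $t\mapsto(k_1t,\dots,k_mt)\bmod2\pi$ has vanishing Fourier coefficients at all $a$ with $0<\max_l|a_l|\le H$. It therefore converges weakly to the uniform measure on the torus. So there are numbers $t_j^H$ with $k_lt_j^H\to\phi_{lj}\bmod2\pi$ for all $l$ and $j$. Put $t_j=t_j^H+\tau_j/k_m$ in (\ref{cosine}). The maps $(\alpha,\tau)\mapsto x|_{\Omega^H}-d^H$ converge to $F-d$ locally in $C^1$. By Lemma~\ref{lem-stable} they have zeros for large $H$, a contradiction.

Finally, for fixed $m$ and $H$, the proportion of patterns that satisfy one of the excluded relations is $O(1/n)$. The proportion with $k_1<\varepsilon k_m$ is at most $m(\varepsilon+1/n)$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Conclusion}

The factor two in the bound $2m$ for symmetric Toeplitz completion is needed only on exceptional patterns. On most sets of $m$ diagonals, every choice of real entries has a completion of rank $(1+o(1))m$, and no set of $m$ diagonals can guarantee a rank below $m$.

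Our bounds assert existence. The completions in Theorems~\ref{thm-prime} and~\ref{thm-random} come from repeated limits, and we have no useful estimate for the size of their unspecified entries. The error term in Theorem~\ref{thm-random} improves on $2m$ only for very large $m$, and we do not know its true order. In view of Theorem~\ref{thm-exact}, it is natural to ask whether the average of $R(\Omega)-m$ is bounded by an absolute constant. It would also be interesting to describe all patterns with $R(\Omega)\ge(1+\varepsilon)m$. By Theorem~\ref{thm-prime}, for each prime $q\le\varepsilon m/3$, the set $\pm\Omega$ must then meet every residue class modulo $q$ or have at least $\varepsilon m$ elements in one class.

\end{document}
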